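# Noise Stability and Learning of Monotone Thresholds of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klivans, O'Donnell and Servedio showed that a majority of $k$ halfspaces on disjoint sets of variables has noise sensitivity that depends only logarithmically on $k$. We ask whether disjointness can be replaced by monotonicity, and show that it can in two settings. On the Boolean cube, every nonnegatively weighted threshold of $k$ unweighted threshold gates has noise sensitivity $O(\epsilon^{1/48}\log k)$, however the gates overlap. In Gaussian space the bound is $O((\epsilon\log^3k)^{1/9})$, with arbitrary nonnegative weights in both layers. Both classes can therefore be learned to any constant accuracy in time $n^{\mathrm{polylog}(k)}$, even agnostically. These are depth-two cases of the polylogarithmic stability conjectured for monotone threshold circuits by Benjamini, Kalai and Schramm. We also find the worst-case noise sensitivity of read-once threshold formulas of each constant depth. It shows that the power of the logarithm in any such conjecture must be exponential in the depth.

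## 1 Introduction

A *halfspace* is a function $\mathrm{sgn}(w\cdot x-\theta)$, and a *threshold of halfspaces* is a weighted vote among several of them. The *noise sensitivity* $\mathrm{NS}_\epsilon(f)$ of a function on $\{-1,1\}^n$ is the probability that $f$ changes value when each bit of a uniform input is flipped independently with probability $\epsilon$. Functions of small noise sensitivity are close to low-degree polynomials, and so can be learned from random examples.

Klivans, O'Donnell and Servedio [10] proved that every function of $k$ halfspaces has noise sensitivity $O(k\sqrt\epsilon)$. For a *read-once* majority of halfspaces, in which no two halfspaces share a variable, they proved the bound $\tilde O((\epsilon\log(k/\epsilon))^{1/4})$, which is exponentially better in $k$.

The read-once assumption has two effects. It makes the votes independent, which is what their proof uses. It also prevents the votes from cancelling: after negating some variables, every weight is nonnegative. We ask whether the second property is enough. This would allow each variable to feed any number of gates, provided it always does so with the same sign.

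### 1.1 Previous Work

Peres [15] proved the bound $O(\sqrt\epsilon)$ for one halfspace. For intersections the read-once assumption is known to be unnecessary. The bound $O(\sqrt{\epsilon\log k})$ follows in Gaussian space from a theorem of Nazarov (see [11]), and Kane [8] proved it on the cube.

Qin, Yao, Zhao and Zhou [17] recently extended Kane's bound to $O(t\sqrt{\epsilon\log(k/t)})$ for $t$-out-of-$k$ votes with $t\le k/2$. For majorities this is still linear in $k$. Polynomial dependence on $k$ cannot be avoided when signs are unrestricted, since parity on $k$ bits is a majority of $O(k)$ threshold gates and their negations. A recent preprint [14] bounds the average sensitivity of degree-$r$ polynomial threshold functions by $8r\sqrt n$. This applies when all the bottom gates have small fan-in.

Yao [18] and Håstad and Goldmann [6] proved lower bounds for monotone threshold circuits of constant depth. Benjamini, Kalai and Schramm [1, Conjecture 7.3] conjectured a polylogarithmic stability bound for such circuits. We know of no earlier bound polylogarithmic in $k$, even for a monotone majority of $k$ overlapping majorities.

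### 1.2 Our Results

#### 1.2.1 Monotone Thresholds of Halfspaces

Our main result for the cube is the following.

**Theorem 1** *Let $A_1,\dots,A_k\subseteq[n]$ be arbitrary and let $\phi_1,\dots,\phi_k:\mathbb R\to\mathbb R$ be nondecreasing. Let $\Psi$ be a sum of any number of monotone real functions, each depending on at most $r\ge1$ variables. Then*
$$f(x)=\mathrm{sgn}\Big(\Psi(x)+\sum_{j=1}^k\phi_j\Big(\sum_{i\in A_j}x_i\Big)\Big)$$
*satisfies $\mathrm{NS}_\epsilon(f)=O((r+\log k)\,\epsilon^{1/48})$.*

This covers every nonnegatively weighted threshold of monotone AND, OR, majority and $t$-out-of-$m$ gates. The bound does not depend on $n$, on the overlaps, or on the top weights. In Gaussian space we can allow arbitrary nonnegative weights at the bottom too.

**Theorem 2** *Let $w_1,\dots,w_k\in\mathbb R^n$, $k\ge2$, have pairwise nonnegative inner products, and let $\phi_1,\dots,\phi_k:\mathbb R\to\mathbb R$ be nondecreasing. Then $f(x)=\mathrm{sgn}(\sum_j\phi_j(w_j\cdot x))$ has Gaussian noise sensitivity $O((\epsilon\log^3k)^{1/9})$.*

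We have not optimized the exponents. Our proofs do not cover overlapping gates on the cube that have both large fan-in and unequal weights. They also do not cover overlapping circuits of depth three or more.

#### 1.2.2 Learning and Lower Bounds

**Corollary 3** *The functions in Theorem 1 can be learned to error $\gamma$ from uniform examples in time $n^{O(((r+\log k)/\gamma)^{48})}$. Those in Theorem 2 can be learned from Gaussian examples in time $n^{O(\log^3(k)/\gamma^9)}$. With $\gamma^2$ in place of $\gamma$ in the exponents, the same holds for agnostic learning.*

For polynomial-size networks and constant error this is quasipolynomial time. The general bound of [10] is $n^{O(k^2)}$.

**Corollary 4** *There is a constant $a>0$ such that every $f$ as in Theorem 1 with $r+\log k\le n^a$ has correlation $O(n^{-a})$, under the uniform distribution, with the recursive majority-of-three function on $n$ bits.*

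#### 1.2.3 Larger Depth

For read-once formulas we can treat all depths and all weights.

**Theorem 5** *Every read-once formula $f$ of depth $d$ with $k$ halfspace gates satisfies*
$$\mathrm{NS}_\epsilon(f)=O\big(\epsilon^{2^{-d}}(\log(k/\epsilon))^{1/2-2^{-d}}\big).$$
*Conversely, for fixed $d$, large $n$ and $n^{-1/(9d)}\le\epsilon\le1/2$, some monotone unweighted read-once threshold formula of depth $d$ on at most $n$ variables satisfies*
$$\mathrm{NS}_\epsilon(f)=\Omega_d\big(\min\{1,\ \epsilon^{2^{-d}}(\log n)^{1/2-2^{-d}}\}\big).$$

At $d=2$ this removes the hidden logarithmic factors from the bound in [10] and shows that the result is tight.

In general, Theorem 5 shows that noise of rate $(\log n)^{-(2^{d-1}-1)}$ can change the output with constant probability. The conjecture in [1] has the exponent $d-1$ familiar from AND/OR circuits [4]. Read as a prediction of the noise rate that can be tolerated, that exponent is too small for every $d\ge3$.

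### 1.3 Our Approach

Write $f=\mathrm{sgn}(\Phi)$. As in [10, Appendix A], we compare the effect of noise on $\Phi$ with $|\Phi(x)|$. When gates overlap, the variance of $\Phi$ may come entirely from rare events, and $\Phi$ need not be anticoncentrated on the scale of its standard deviation. We therefore work locally, in three steps.

1. Near a random point, a minimax argument produces a direction $u$ and splits the nearby gates into two groups. Gates in the first group are well aligned with $u$. For each of them, a statistically undetectable push along $u$ outweighs the noise.
2. We call the second group the *pool*. Its gates are weakly correlated enough for Chebyshev's inequality to apply. The same kind of push raises their total by much more than the noise can change it. By monotonicity, no other gate can undo this increase.
3. It follows that noise rarely flips $f(x)$ unless $|\Phi(x)|$ is smaller than $|\Phi|$ at almost all neighbors of $x$. Few points have this property, whatever $\Phi$ is.

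## 2 Preliminaries

### 2.1 Noise Sensitivity and Learning

We set $\mathrm{sgn}(0)=1$, and *monotone* means nondecreasing. On the cube, $N_s(x)$ flips each bit independently with probability $s\le1/2$. In Gaussian space, $N_s(x)=(1-s)x+\sqrt{2s-s^2}\,g$, where $g$ is a standard Gaussian vector. In both cases $\mathrm{NS}_s(f)=\Pr[f(x)\ne f(N_s(x))]$. The pair $(x,N_s(x))$ is exchangeable, and the associated operator is positive semidefinite. See [13] for background.

**Fact 6** [7, 10, 11, 12] *The Fourier or Hermite weight of a Boolean function $f$ above degree $1/s$ is $O(\mathrm{NS}_s(f))$. A class whose members have weight at most $\gamma/2$ above degree $D$ is learnable to error $\gamma$ in time $\mathrm{poly}(n^D,1/\gamma)$. If this weight is at most $\gamma^2/4$, the class is agnostically learnable to excess error $\gamma$ in that time.*

Corollary 3 is immediate from Fact 6 and Theorems 1 and 2.

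### 2.2 Probabilistic Tools

**Fact 7** (Local limit theorem; see [16]) *If $Z$ is a sum of independent $\{0,1\}$-valued variables and has variance $V>0$, then for every integer $j$,*
$$\Pr[Z=j]=(2\pi V)^{-1/2}e^{-(j-\mathbf EZ)^2/2V}+O(1/V).$$

The next lemma replaces independence in our variance computations. Part (a) is Gebelein's inequality. Part (b) is a variant of an inequality of Dembo, Kagan and Shepp [5].

**Lemma 8** *Let $b_j\ge0$, and let $F_j$ be random variables of variance at most $\beta$.*

*(a) Let $g,\tilde g$ be independent standard Gaussian vectors, and let the $w_j$ be unit vectors with nonnegative inner products. If each $F_j$ is a function of $(w_j\cdot g,\ w_j\cdot\tilde g)$, then*
$$\mathrm{Var}\Big[\sum_j b_jF_j\Big]\le\beta\Big\|\sum_j b_jw_j\Big\|^2.$$

*(b) Let $Z_1,\dots,Z_n$ be independent, and let $F_j$ be a function of $(Z_i)_{i\in B_j}$. Suppose $B_j$ splits into classes of size at least $n_j$, on each of which the $Z_i$ are identically distributed and $F_j$ is symmetric. Then*
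$$\mathrm{Var}\Big[\sum_j b_jF_j\Big]\le\beta\sum_i\Big(\sum_{j:\,i\in B_j}\frac{b_j}{\sqrt{n_j}}\Big)^2.$$

**Proof:** For (a), the degree-$\ell$ Hermite parts of $F_i$ and $F_j$ have correlation at most $(w_i\cdot w_j)^\ell$. Hence $\mathrm{Cov}(F_i,F_j)\le\beta\,w_i\cdot w_j$.

For (b), let $F=\sum_SF^S$ denote the Hoeffding decomposition, and define seminorms $\|F\|_i^2=\sum_{S\ni i}\|F^S\|_2^2/|S|$. Then $\mathrm{Var}[F]=\sum_i\|F\|_i^2$. By symmetry $\|F_j\|_i^2\le\beta/n_j$ for $i\in B_j$, and $\|F_j\|_i=0$ otherwise. Apply the triangle inequality to each seminorm. ■

## 3 Anticoncentration without Independence

Let $\Phi$ be a real function on the cube or on Gaussian space. Call a point $x$ *$(s,\eta)$-low* if
$$\Pr\big[\,|\Phi(N_s(x))|\le|\Phi(x)|\,\big]\le\eta.$$

**Lemma 9** *The $(s,\eta)$-low points have measure at most $2\eta$.*

**Proof:** Let $p$ be their measure and let $x'=N_s(x)$. By positive semidefiniteness, $x$ and $x'$ are both low with probability at least $p^2$. By exchangeability, this probability is at most $2\Pr[x\text{ is low and }|\Phi(x')|\le|\Phi(x)|]\le2\eta p$. ■

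We will show that a point is low by pushing its noisy copy upward.

**Lemma 10** *If the laws of $X^-$ and $X^+$ are within total variation distance $\eta$ of the law of $X$, then for all $\lambda\ge0$,*
$$\Pr[|\Phi(X)|\le\lambda]\le2\eta+\Pr[\Phi(X^+)-\Phi(X^-)\le2\lambda].$$

**Proof:** The left side equals $\Pr[\Phi(X)\ge-\lambda]-\Pr[\Phi(X)>\lambda]$. This is at most $2\eta+\Pr[\Phi(X^-)\ge-\lambda]-\Pr[\Phi(X^+)>\lambda]$, and hence at most $2\eta+\Pr[\Phi(X^-)\ge-\lambda,\ \Phi(X^+)\le\lambda]$. ■

The last lemma chooses the direction of the push.

**Lemma 11** *Let $U\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $\eta>0$. Given finitely many vectors $w_j$ and weights $a_j\ge0$, there are $u\in U$ and $b_j\in[0,a_j]$ such that, with $v=\sum b_jw_j$:*

1. *$u$ maximizes $u\cdot v$ over $U$;*
2. *$w_j\cdot u\le\eta^2$ whenever $b_j>0$;*
3. *$w_j\cdot u\ge\eta^2$ whenever $b_j<a_j$.*

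**Proof:** Take a saddle point of $\sum_jb_j(w_j\cdot u-\eta^2)$, minimized over $b$ and maximized over $u$. One exists by the minimax theorem. ■

## 4 Noise Sensitivity in Gaussian Space

**Proof of Theorem 2:** Round each $\phi_j$ up to a multiple of $1/\ell$ and truncate it to $[-\ell,\ell]$. The resulting Boolean functions converge pointwise to $f$ as $\ell\to\infty$. So we may assume that $f=\mathrm{sgn}(\Phi)$ for a finite sum
$$\Phi=\text{const}+\sum_ja_jh_j,\qquad h_j(x)=\mathbf 1[w_j\cdot x\ge\theta_j],\qquad a_j\ge0.$$
Here $j$ indexes gates, and at most $k$ distinct unit vectors $w_j$ occur. Union bounds will be over these vectors.

Put
$$\eta=(\epsilon\ln^3k)^{1/9},\qquad L=(\ln k)/\eta,\qquad s=1/L,\qquad\delta=\epsilon L^2=\eta^6/L.$$
We may assume that $\eta$ is below a small absolute constant.

Let $g,g'$ be $(1-\delta)$-correlated standard Gaussian vectors. Let $z$ be an independent centered Gaussian vector with covariance $(1-L^{-2})I$. Then $x=z+g/L$ and $y=z+g'/L$ are distributed as $(x,N_\epsilon(x))$. With probability $1-O(ke^{-L/4})=1-O(\eta)$, all $j$ satisfy
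$$|w_j\cdot g|,\ |w_j\cdot g'|,\ |w_j\cdot x|\le\sqrt L,\qquad|w_j\cdot(g-g')|\le\sqrt{\delta L}=\eta^3.\tag{1}$$

Call gate $j$ *near* if $|w_j\cdot z-\theta_j|\le\sqrt s$. Apply Lemma 11 to the near gates, with $U$ the intersection of the unit ball and the cone generated by all the $w_j$. Let $P=\sum b_jh_j$ be the pool. The objects $u,v,P$ depend only on $z$. Every gate is nondecreasing along $u$, and $u=v/\|v\|$ if $v\ne0$.

**Small values of $\Phi$ are low.** Fix $z$ and $x$ consistent with (1), and suppose $v\ne0$. Generate $X=N_s(x)$ from a fresh Gaussian vector $g''$. A near gate has $|w_j\cdot x-\theta_j|\le2\sqrt s$ and $s|w_j\cdot x|\le\sqrt s$. Thus $h_j(X)=\mathbf 1[w_j\cdot g''\ge t_j]$ for some $|t_j|\le3$.

Let $X^-=X$, and obtain $X^+$ by replacing $g''$ with $g''+\eta u$. This changes the law by at most $\eta$ in total variation. For each near gate, the indicator $h_j(X^+)-h_j(X^-)$ has mean $\Theta(\eta\,w_j\cdot u)$. This is $O(\eta^3)$ if $b_j>0$.

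So $P(X^+)-P(X^-)$ has mean $\Omega(\eta\|v\|)$. By Lemma 8(a), its variance is $O(\eta^3\|v\|^2)$. Monotonicity gives $\Phi(X^+)-\Phi(X^-)\ge P(X^+)-P(X^-)$. Chebyshev's inequality and Lemma 10 now give an absolute constant $c>0$ such that
$$|\Phi(x)|\le c\eta\|v\|\quad\Longrightarrow\quad x\text{ is }(s,O(\eta))\text{-low}.\tag{2}$$

**The pool barely moves.** Given $z$, each $h_j(x)-h_j(y)$ has mean zero and variance $O(\sqrt\delta)=O(\eta^3)$. By Lemma 8(a) and Chebyshev's inequality, with probability $1-O(\eta)$,
$$|P(x)-P(y)|\le c\eta\|v\|.\tag{3}$$

**The other gates are outweighed by a push.** Let $y^+=y+\eta u/L$. Given $z$, the laws of $y$ and $y^+$ are within total variation distance $\eta$. Since $f(y^+)\ge f(y)$, we get $\Pr[f(y^+)\ne f(y)]\le\eta$.

Assume (1). A gate that is not near has $h_j(y^+)\ge h_j(y)=h_j(x)$. A near gate with $b_j<a_j$ has $\eta\,w_j\cdot u\ge\eta^3$, so again $h_j(y^+)\ge h_j(x)$. Therefore $\Phi(x)-\Phi(y^+)\le P(x)-P(y)$.

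If $f(x)=1$ and $f(y^+)=-1$, it follows that $0\le\Phi(x)<P(x)-P(y)$. Then (3) forces $v\ne0$, and (2) shows that $x$ is low. By Lemma 9, $\Pr[f(x)=1,\ f(y)=-1]=O(\eta)$. ■

## 5 Noise Sensitivity on the Boolean Cube

Two new difficulties arise on the cube. Gates of small fan-in do not behave like Gaussian halfspaces, so we treat them separately. Also, many large gates may combine to put a large weight on a single bit, so we cap the coordinates of $u$.

### 5.1 Setup

Put
$$L=\lfloor\epsilon^{-1/48}\rfloor,\qquad\eta=(r+\ln k)/L,\qquad K=L^{13}.$$
We may assume that $\eta$ is below a small absolute constant. Then $\eta\ge1/L$ and $ke^{-\Omega(L)}=O(\eta)$.

Absorb into $\Psi$ all terms with $|A_j|\le K$. Expand the remaining $\phi_j$ into steps, and absorb the constants too. We obtain $f=\mathrm{sgn}(\Phi)$, where
$$\Phi=\Psi+\sum_ja_jh_j,\qquad h_j(x)=\mathbf 1[w_j\cdot x\ge\theta_j],\qquad w_j=\mathbf 1_{A_j}/\sqrt{|A_j|},\qquad a_j\ge0.$$
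Each term of $\Psi$ depends on at most $K$ variables. Each $A_j$ has more than $K$ elements, and at most $k$ distinct sets $A_j$ occur.

By adding dummy variables we may assume $n>L^{18}$. We also add a tiny positive multiple of $\sum_i(x_i+1)$ to $\Psi$. This leaves $f$ unchanged and makes $\Psi$ strictly increasing in every variable.

Let $U_\kappa=\{u:0\le u_i\le\kappa,\ \|u\|\le1\}$.

**Lemma 12** *Let $v\ge0$, let $u$ maximize $u\cdot v$ over $U_\kappa$, and let $H=\{i:u_i=\kappa\}$. Then $|H|\le\kappa^{-2}$. There is a $\mu\ge0$ such that $v\ge\mu u$ coordinatewise, $\sum_{i\notin H}v_i^2\le\mu^2$, and $\|u\|=1$ if $\mu>0$.*

**Proof:** Let $\mu$ be the Lagrange multiplier of the constraint $\|u\|^2/2\le1/2$. The Karush–Kuhn–Tucker conditions give $v_i=\mu u_i$ off $H$, $v_i\ge\mu u_i$ on $H$, and $\mu(1-\|u\|)=0$. ■

**Lemma 13** *Fix $x$, let $X=N_q(x)$ with $q\le1/2$, and let $u\in U_\kappa$.*

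*(a) Changing each $\Pr[X_i=1]$ by at most $\eta\sqrt q\,u_i$ gives a product distribution within total variation distance $\eta$ of the law of $X$.*

*(b) Let $R$ contain each $i$ independently with probability $\eta\sqrt q\,u_i$. If $\|u\|=1$ and $\kappa\le\eta^2\sqrt q$, then $\sum_{i\in R}u_i\ge\eta\sqrt q/2$ with probability at least $1-4\eta$.*

**Proof:** In (a), the $\chi^2$-divergence is at most $\prod_i(1+2\eta^2u_i^2)-1\le4\eta^2$. In (b), the sum has mean $\eta\sqrt q$ and variance at most $\kappa\eta\sqrt q$, so Chebyshev's inequality applies. ■

Below, $R$ is always independent of $X$, and $X^\pm$ denotes $X$ with all coordinates in $R$ set to $\pm1$. By part (a), Lemma 10 applies to $X^\pm$.

### 5.2 Gates of Small Fan-in

Let $x^i$ be $x$ with bit $i$ flipped, and let $D_i(x)=|\Psi(x)-\Psi(x^i)|$. Since all the terms $\psi$ of $\Psi$ are monotone,
$$D_i(x)=\sum_\psi|\psi(x)-\psi(x^i)|.\tag{4}$$
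Put $M=L^{18}$. Let $\sigma(x)>0$ be the Euclidean norm of the vector $D(x)$ after its $M$ largest entries are deleted. Comparing a function with its gradient is familiar from work on polynomial threshold functions, such as [9]. Here (4) takes the place of a degree bound.

**Lemma 14** *If $|\Phi(x)|\le\sigma(x)/(10L^8)$, then $x$ is $(\eta/K,O(\eta))$-low.*

**Proof:** Let $q=\eta/K$ and $\kappa=L^{-9}\le\eta^2\sqrt q$. Apply Lemma 12 to $v=D(x)$. Since $|H|\le M$, we have $\mu\ge\sigma(x)>0$. Draw $X$ and $R$ as in Lemma 13.

Call a term $\psi$ that depends on $x_i$ *clean at $i$* if none of its other variables is in $R$ or is flipped in $X$. Each variable is in $R$ with probability at most $q$. So, given $i\in R$, the term is clean at $i$ with probability at least $1-2Kq=1-2\eta$.

Let $\rho_i$ be the fraction of (4) contributed by terms clean at $i$. A term can be clean at only one $i\in R$, so monotonicity gives
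$$\Phi(X^+)-\Phi(X^-)\ge\sum_{i\in R}\rho_iD_i(x)\ge\mu\sum_{i\in R}\rho_iu_i.$$
We have $\mathbf E\sum_{i\in R}(1-\rho_i)u_i\le2\eta^2\sqrt q$. By Markov's inequality and Lemma 13(b), with probability $1-12\eta$ the right side above is at least $\mu\eta\sqrt q/4\ge\sigma(x)/(4L^8)$. Apply Lemma 10. ■

**Lemma 15** *For uniform $x$ and $y=N_\epsilon(x)$, we have $|\Psi(x)-\Psi(y)|\le\sigma(x)/(20L^8)$ with probability $1-O(\eta)$.*

**Proof:** We first show that $\sigma$ varies slowly. Fix $x$. Let $d_{i\ell}$ be the fraction of (4) contributed by terms that depend on $x_\ell$. Then $D_i(x^\ell)\ge(1-d_{i\ell})D_i(x)$ and $\sum_\ell d_{i\ell}\le K$.

Let $I$ and $I'$ index the deleted entries of $D(x)$ and $D(x^\ell)$. Match each $i\in I\setminus I'$ to a distinct $i'\in I'\setminus I$. Since $D_{i'}(x)\le\min\{D_i(x),\sigma(x)\}$, we have $D_i(x^\ell)^2\ge D_{i'}(x)^2-2d_{i\ell}\sigma(x)^2$. Hence
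$$\sigma(x^\ell)^2\ge\sigma(x)^2-2\sigma(x)^2\sum_{i\in I}d_{i\ell}-2\sum_{i\notin I}d_{i\ell}D_i(x)^2.$$
Summing over $\ell$ gives $\sum_\ell(1-\sigma(x^\ell)^2/\sigma(x)^2)_+\le2(M+1)K$. Charging each edge of the cube to its endpoint with larger $\sigma$, we get
$$\mathbf E\sum_\ell\min\{1,|\ln\sigma(x)-\ln\sigma(x^\ell)|\}=O(MK).\tag{5}$$

Now map each $x$ to a unit vector in a Hilbert space by
$$T(x)(\tau,\omega)=\mathbf 1[\tau\le\ln\sigma(x)<\tau+1]\,\exp(\mathrm i\,\omega e^{-\tau}\Psi(x)).$$
Here $\tau\in\mathbb R$ carries Lebesgue measure and $\omega\in\mathbb R$ carries standard Gaussian measure. Write $\Delta(x,y)=\min\{1,(\Psi(x)-\Psi(y))^2/\sigma(x)^2\}$. From $\mathbf E_\omega|e^{\mathrm i\omega a}-e^{\mathrm i\omega b}|^2=2-2e^{-(a-b)^2/2}$ we get
$$\Omega(\Delta(x,y))\le\|T(x)-T(y)\|^2\le O\big(\Delta(x,y)+\min\{1,|\ln\sigma(x)-\ln\sigma(y)|\}\big).$$
By the definition of $\sigma$, we also have $\sum_\ell\Delta(x,x^\ell)\le M+1$.

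Expand $T$ in the Fourier basis and use $1-(1-2\epsilon)^{|S|}\le2\epsilon|S|$. Together with (5), this gives
$$\mathbf E\|T(x)-T(y)\|^2\le\epsilon\sum_\ell\mathbf E\|T(x)-T(x^\ell)\|^2=O(\epsilon MK)=O(L^{-17}).$$
By Markov's inequality, $\Delta(x,y)>(20L^8)^{-2}$ with probability $O(1/L)$. ■

### 5.3 Gates of Large Fan-in

The next lemma is the analogue of (2). Put $s=1/L$.

**Lemma 16** *Let $0\le b_j\le a_j$ and $v=\sum b_jw_j$. Let $u,H,\mu$ be as in Lemma 12 with $\kappa=L^{-3}$, and suppose $\mu>0$. Suppose that every $j$ with $b_j>0$ satisfies*
$$w_j\cdot u\le\eta^2,\qquad|w_j\cdot x|\le\sqrt L,\qquad|w_j\cdot x-\theta_j|\le2\sqrt s.$$
*If $|\Phi(x)|\le c\eta\mu$, where $c>0$ is a suitable absolute constant, then $x$ is $(s,O(\eta))$-low.*

**Proof:** Consider only gates with $b_j>0$. Draw $X$ and $R$ as in Lemma 13 with $q=s$. Put $m_j=|R\cap A_j|$ and $S_j=\sqrt{s|A_j|}$. Note that $S_j\ge L^6\ge|H|$ and $\mathbf Em_j\le\eta^3S_j$. By Chernoff's bound and Lemma 13(b), with probability $1-O(\eta)$,
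$$m_j\le2\eta^3S_j\ \text{ for all }j,\qquad\sum_{i\in R}u_i\ge\eta\sqrt s/2.$$
Condition on such an $R$ and on any value of $X_H$.

Let $B_j=A_j\setminus(R\cup H)$ and $Z_j=\sum_{i\in B_j}X_i$. The variable $Z_j$ lies on a lattice of spacing $2$ and has standard deviation $\Theta(S_j)$. The difference $F_j=h_j(X^+)-h_j(X^-)$ is the indicator that $Z_j$ lies in a half-open interval of length $2m_j$. The hypotheses on $x$, together with $m_j+|H|=O(S_j)$, place this interval within $O(S_j)$ of $\mathbf EZ_j$. Fact 7 therefore gives $\mathbf EF_j=\Theta(m_j/S_j)=O(\eta^3)$. Thus
$$\mathbf E\sum_jb_jF_j=\Omega\Big(\frac1{\sqrt s}\sum_{i\in R}v_i\Big)=\Omega(\eta\mu).$$

Split $B_j$ into two classes according to the sign of $x_i$. Each has at least $|A_j|/4$ elements. By Lemma 8(b),
$$\mathrm{Var}\Big[\sum_jb_jF_j\Big]=O\Big(\eta^3\sum_{i\notin H}v_i^2\Big)=O(\eta^3\mu^2).$$
So with probability $1-O(\eta)$ we have $\Phi(X^+)-\Phi(X^-)\ge\sum b_jF_j=\Omega(\eta\mu)$. Apply Lemma 10. ■

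### 5.4 A Proof of Theorem 1

Put $t=L^{-2}$. Let $z$ be uniform, and set $x_i=z_i\xi_i$ and $y_i=z_i\xi_i'$. Here the $(\xi_i,\xi_i')$ are exchangeable pairs of signs, independent of each other and of $z$, with $\Pr[\xi_i=-1]=t$ and $\Pr[\xi_i\ne\xi_i']=\epsilon$. Then $(x,y)$ is distributed as $(x,N_\epsilon(x))$. Given $z$, each of $x$ and $y$ is distributed as $N_t(z)$.

By Bernstein's inequality, with probability $1-O(ke^{-\Omega(L)})=1-O(\eta)$ all $j$ satisfy
$$|w_j\cdot z|,\ |w_j\cdot x|\le\sqrt L,\qquad|w_j\cdot(x-z)|,\ |w_j\cdot(y-z)|\le\sqrt s,\qquad|w_j\cdot(x-y)|\le L/\sqrt K.\tag{6}$$

Call gate $j$ *near* if $|w_j\cdot z-\theta_j|\le\sqrt s$. Apply Lemma 11 to the near gates with $U=U_{L^{-3}}$, and let $H,\mu$ be given by Lemma 12. Let $P=\sum b_jh_j$. All of these depend only on $z$.

**The pool barely moves.** Since $\epsilon|H|\le\eta$, we have $x_H=y_H$ with probability at least $1-\eta$. Condition on a $z$ with all $|w_j\cdot z|\le\sqrt L$, and on a common value of $x_H$ and $y_H$. By exchangeability, $F_j=h_j(x)-h_j(y)$ has mean zero.

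For $F_j$ to be nonzero, either $|w_j\cdot(x-y)|>L/\sqrt K$ or $|w_j\cdot x-\theta_j|\le L/\sqrt K$. By Bernstein's inequality and Fact 7, this has conditional probability
$$O\big(e^{-\Omega(L)}+L/\sqrt{tK}\big)=O(\eta^3).$$
Apply Lemma 8(b) to the pairs $(x_i,y_i)$, splitting $A_j\setminus H$ according to the sign of $z_i$. This gives $\mathrm{Var}[P(x)-P(y)]=O(\eta^3\mu^2)$. So with probability $1-O(\eta)$,
$$|P(x)-P(y)|\le c\eta\mu/2.\tag{7}$$

**The other gates are outweighed by a push.** Obtain $y^+$ from $y$ by independently raising each coordinate $y_i=-1$ with probability $\eta\sqrt t\,u_i/\Pr[y_i=-1\mid z]$. This is at most $1$ because $u_i\le L^{-3}$. Given $z$, the coordinates are raised independently, with probabilities $\eta\sqrt t\,u_i$. Lemma 13(a) and monotonicity give $\Pr[f(y^+)\ne f(y)]\le\eta$.

Suppose $j$ is near and $b_j<a_j$. The expected number of raised coordinates in $A_j$ is then at least $\eta^3\sqrt{t|A_j|}\ge L$. By Chernoff's bound, with probability $1-O(\eta)$ all such $j$ satisfy
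$$w_j\cdot(y^+-y)\ge\eta^3\sqrt t\ge L/\sqrt K.\tag{8}$$

**Conclusion.** With probability $1-O(\eta)$ we have (6), (7), (8), the conclusion of Lemma 15, and $f(y^+)=f(y)$. Assume all of these. Then $h_j(y^+)\ge h_j(x)$ for every gate that is not near, and for every near gate with $b_j<a_j$. If $f(x)=1$ and $f(y)=-1$, it follows that
$$0\le\Phi(x)<\Phi(x)-\Phi(y^+)\le|\Psi(x)-\Psi(y)|+|P(x)-P(y)|\le\max\Big\{\frac{\sigma(x)}{10L^8},\ c\eta\mu\Big\}.$$
By Lemma 14 or Lemma 16, the point $x$ is $(\eta/K,O(\eta))$-low or $(s,O(\eta))$-low. By Lemma 9 this has probability $O(\eta)$. Hence
$$\mathrm{NS}_\epsilon(f)=2\Pr[f(x)=1,\ f(y)=-1]=O(\eta).\qquad■$$

### 5.5 A Correlation Bound

**Proof of Corollary 4:** One layer of majority-of-three gates maps a correlation $\rho$ to $(3\rho+\rho^3)/4$. While $\rho\ge1/2$, this multiplies $1-\rho$ by at least $19/16$. Afterwards it multiplies $\rho$ by at most $13/16$.

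So for some $b>0$, input correlation $1-n^{-b}$ gives output correlation $O(n^{-b})$. Recursive majority therefore has Fourier weight $O(n^{-b})$ up to degree $n^b$. By Theorem 1 and Fact 6, $f$ has weight $O(n^{a-b/48})$ above that degree. Take $a=b/144$ and apply Cauchy–Schwarz to the two ranges. ■

## 6 Read-Once Formulas of Larger Depth

### 6.1 The Upper Bound

The next lemma extends the bound for biased halfspaces in [10, Theorem 18] to product distributions. Its proof is Peres's block argument [15], which was applied to product distributions in [3].

**Lemma 17** *Let $h$ be a halfspace of independent bits that takes its less likely value with probability $p$. Resample bit $i$ independently with probability $\delta_i\le\delta\le1$. Then $h$ changes with probability $O(p\sqrt{\delta\ln(e/p)})$.*

**Proof:** Let $m=\lfloor1/\delta\rfloor$. Independently assign each bit $i$ to at most one of $m$ blocks, choosing each block with probability $\delta_i$. Draw two independent inputs. For $\zeta\in\{-1,1\}^m$, let $\zeta_\ell$ choose which of them supplies block $\ell$. Unassigned bits come from the first input.

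Let $G(\zeta)\in\{0,1\}$ indicate that $h$ takes its less likely value, and let $p_G$ be the mean of $G$. Then $G$ is a halfspace and $\mathbf Ep_G=p$. The probability we want is $1/m$ times the expected total influence of $G$.

For suitable signs, this influence equals $2\mathbf E[G(\zeta)\sum_\ell\pm\zeta_\ell]$. By Hoeffding's tail bound it is $O(p_G\sqrt{m\ln(e/p_G)})$. The lemma follows from the concavity of $p\sqrt{\ln(e/p)}$. ■

**Proof of Theorem 5, upper bound:** Evaluate the formula from the bottom up on $x$ and on $N_\epsilon(x)$. At any gate whose less likely value has probability below $\epsilon/k$, overwrite the second value with the first. Some overwrite has an effect with probability at most $2\epsilon$.

By induction, each node carries an exchangeable, nonnegatively correlated pair of bits with the correct marginals. Such a pair arises by resampling one bit with some probability. Pairs from disjoint subtrees are independent.

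Let $\delta_j$ be the largest resampling probability at height at most $j$, and let $\Lambda=\ln(ek/\epsilon)$. Then $\delta_0=2\epsilon$, and Lemma 17 gives $\delta_j\le C\sqrt{\Lambda\delta_{j-1}}$ for an absolute constant $C$. Hence $\delta_j=O(\epsilon^{2^{-j}}\Lambda^{1-2^{-j}})$. At the root, Lemma 17 bounds the probability of a change by $O(\sqrt{\delta_{d-1}})$. ■

### 6.2 Tightness

**Proof of Theorem 5, lower bound:** Put $p=n^{-1/(9d)}$. Choose $T=\Theta_d(\sqrt{\log n})$ so that a standard Gaussian exceeds $T$ with probability $p$. Take the complete tree of depth $d$ and fan-in $m=\lceil p^{-8}\rceil$, which has at most $n$ leaves. The root fires when the sum of its inputs exceeds its mean. Every other gate fires when that sum exceeds its mean by $T$ standard deviations.

Let $G,Z$ be independent standard Gaussians, and let $G'=(1-\delta)G+\sqrt{2\delta-\delta^2}\,Z$. If $T<G\le T+\min\{\sqrt\delta,1/T\}$ and $Z\le-1$, then $G'\le T$. Hence
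$$\Pr[G>T\ge G']=\Omega(p\min\{1,T\sqrt\delta\}).$$
In the same way, $\Pr[G>0\ge G']=\Omega(\sqrt\delta)$.

Suppose the inputs of a gate fire with probability in $[p/2,1/2]$ and have resampling probability $\delta\ge p$. After centering and normalizing to identity covariance, each input pair has norm $O(1/p)$, and hence third moment $O(1/p)$. The Berry–Esseen theorem for convex sets in $\mathbb R^2$ [2] bounds the error of Gaussian approximation by a constant times this moment divided by $\sqrt m$. The error is therefore $O(p^3)$.

A non-root gate thus fires with probability $p+O(p^3)$ and has resampling probability $\Omega(\min\{1,T\sqrt\delta\})\ge p$. Starting from $\delta_0=2\epsilon$, induction gives
$$\delta_j=\Omega_d\big(\min\{1,\ \epsilon^{2^{-j}}(\log n)^{1-2^{-j}}\}\big).$$
The root changes with probability $\Omega(\sqrt{\delta_{d-1}})$. ■
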